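# A Data-Driven Rule Attains the Fibonacci Delay Bound on Locally Tree-Like Expander Overlays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a chunk-based peer-to-peer streaming system with $N$ peers, each uploading to $k$ neighbors, no algorithm has delay below $\log_{\phi_k}N-O(1)$, where $\phi_k$ is the $k$-step Fibonacci constant. We show that this bound can be reached without building distribution trees. Each peer visits its neighbors in round-robin order, from a random starting point, and sends the newest chunk that the neighbor lacks. The source hands the chunks to randomly chosen entry peers. We consider static, homogeneous, slotted networks with $k$-regular directed overlays. On every locally tree-like overlay that satisfies an explicit spectral condition, the rule delivers, in expectation, all but an $\varepsilon$ fraction of the (chunk, peer) pairs within $\log_{\phi_k}N+O_\varepsilon(1)$ slots. This holds even when the stream rate equals the upload capacity. On random overlays, at any fixed load below $1-1/k$ and with $\Theta(\log N)$ entry peers, with high probability it delivers every chunk of an infinite stream to every peer within $\log_{\phi_k}N+O(\sqrt{\log N})$ slots.

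## I. Introduction

Peer-to-peer live streaming systems are either structured or data-driven. A structured system sends chunks along trees computed in advance. In a data-driven system, neighbors compare their buffers and decide on the spot what to transmit. The second design has no trees to repair, but its delay is much harder to predict.

Bianchi, Blefari Melazzi, Bracciale, Lo Piccolo and Salsano [1] found the limit that applies to both designs. With $k$ neighbors per peer, the number of copies of a chunk grows at most like a $k$-step Fibonacci sequence. They reach this limit with unbalanced trees, intertwined so that no peer has two duties at once. They also report that a data-driven heuristic comes close to it.

Can a data-driven system provably reach the Fibonacci bound? Which overlays allow it, and how much spare bandwidth does it need? For the complete graph, Bonald et al. [2] proved that sending the latest useful chunk gives optimal rate, and optimal delay up to an additive constant for most chunks and peers. For bounded degree, the results we know that combine high rate with logarithmic delay rely on routes assigned in advance.

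We answer these questions for the latest useful chunk rule with round-robin neighbor selection, in a static homogeneous network whose source uses random entry peers.

- **Typical delay (Theorem 1).** On every locally tree-like regular digraph with sufficient spectral expansion, all but an $\varepsilon$ fraction of the deliveries, in expectation, occur within an additive constant of the Fibonacci bound. No spare bandwidth is needed, and all degrees, including that of the source, may be bounded. The class contains random overlays for every $k\ge2$ and explicit overlays for every prime power $k$.
- **Absolute delay (Theorem 2).** On random overlays at load below $1-1/k$, with $\Theta(\log N)$ entry peers, the worst delay over all chunks and peers is with high probability within $O(\sqrt{\log N})$ of the bound.

The peers need not know $N$, the stream rate or the topology.

Section II explains the difficulty. Section III defines the rule and states the theorems, which are proved in Section IV. Section V exhibits overlays to which Theorem 1 applies. Section VI discusses earlier work, and Section VII concludes.

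## II. Motivation

### A. Delay of a single chunk

Suppose that a peer calls a fresh random neighbor in each slot, as in [2]. The wait on an arc is then geometric with mean $k$. Summing over simple paths shows that a chunk reaches $O((2-1/k)^t)$ peers in $t$ slots, in expectation. Since $2-1/k<\phi_k$, this selection rule cannot attain the bound.

Under round robin, a peer that receives a chunk calls all its neighbors in the next $k$ slots, whenever the chunk arrives. On a tree this gives exactly Fibonacci growth.

### B. Delay of a stream

In a stream, newer chunks take precedence. By the time a chunk has reached a constant fraction of the peers, they occupy a constant fraction of the calls. At full rate they eventually occupy almost all of them. The buffers of neighbors are also strongly correlated, so a callee cannot be treated as a fresh sample of the population.

We therefore argue backward from a peer that has fallen behind. Some call to it must have been idle, so the caller was behind as well. Repeating this step produces a path of peers that have all missed the same chunks. We then show that a long path is reached much earlier than any one of its peers is. A chunk thus usually touches the path at a place where no newer chunk has yet arrived, and the path cannot miss it.

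## III. The rule and its delay

### A. Model

Fix $k\ge2$. The overlay is a digraph on $N$ peers with all in-degrees and out-degrees equal to $k$. Loops and parallel arcs are allowed. Slot $t$ is the interval $(t-1,t]$, in which a peer can upload one chunk. As in [1], downloading is not a bottleneck.

**Peers.** Each peer $x$ numbers its out-arcs $0,\dots,k-1$ and draws an independent uniform *phase* $\xi_x\in\mathbb Z_k$. In slot $t$ it *calls* along arc $t+\xi_x \bmod k$. A peer handles the calls it gets in a slot in a fixed order. From each caller it takes the newest chunk, if any, that the caller held at time $t-1$ and that it has not already received or taken.

**Source.** The source draws $K$ *entry peers* independently and uniformly, and uses them cyclically. Chunk $c$ goes to entry peer number $c \bmod K$, denoted $o_c$, which holds it from time $g_c$. The release times $g_1<g_2<\cdots$ are deterministic integers. If the upload capacity is $U\ge1$ times the stream rate, we take $g_c=\lceil cU\rceil$, and the load is $1/U$.

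The delay $d(c,v)$ is the time from $g_c$ until $v$ holds $c$. Counting from the generation of the chunk, as in [1], adds at most two slots.

Let $\phi=\phi_k>1$ solve $\sum_{j=1}^k\phi^{-j}=1$, and put $T=\lfloor\log_\phi N\rfloor$. Let $f(0)=1$ and $f(a)=\sum_{j=1}^kf(a-j)$ for $a\ge1$, with $f=0$ at negative arguments. Then $\phi^{a-1}\le f(a)\le\phi^a$.

By the counting argument of [1], one copy of a chunk reaches at most $\sum_{b\le a}f(b)\le3\phi^a$ peers in $a$ slots, under any algorithm. Even if the source sends a further copy in every slot,
$$|\{v:d(c,v)\le T-w\}|\le 9\phi^{-w}N. \tag{1}$$
Thus $T$ is the benchmark, whatever the degree of the source.

### B. Results

Let $P$ be the adjacency matrix divided by $k$, and let $\Pi$ be the matrix with all entries $1/N$. Put
$$\mu=\sum_{j=1}^kj\phi^{-j},\qquad \theta_k=\phi^{-\mu/2},\qquad r=\lceil(\ln\ln N)^2\rceil .$$
A peer is *tree-like* if the walks of length at most $r$ that end at it all start at different peers. A family of overlays is *admissible* if it satisfies two conditions.

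- **(E)** There are constants $A$ and $\theta<\theta_k$ such that $\|P^m-\Pi\|\le A\theta^m$ for all $m\ge0$, in the Euclidean operator norm.
- **(T)** All but $N/\ln^2N$ peers are tree-like.

For every $k$, condition (E) holds if the second singular value of $P$ is at most $1/2$ (Section V).

**Theorem 1.** *Consider an admissible family and let $\varepsilon>0$. There is an integer $w=w(\varepsilon,k,A,\theta)$ such that, for large $N$ and every $K\ge2w$, all but $o(N)$ peers $v$ have the following property. For any release times and any window of $w$ consecutive slots, the expected number of chunks released in the window with $d(c,v)>T+w$ is at most $\varepsilon w$. In particular, at full rate ($U=1$),*
$$\Pr\{d(c,v)>\log_\phi N+w\}\le\varepsilon\qquad\text{for every chunk }c.$$

In the *random overlay*, arc $j$ of peer $x$ leads to $\pi_j(x)$, where $\pi_0,\dots,\pi_{k-1}$ are independent uniform permutations.

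**Theorem 2.** *Fix a real $U>k/(k-1)$, and let $g_c=\lceil cU\rceil$ and $K=2T$. There is $C=C(k,U)$ such that, on the random overlay, with probability $1-o(1)$,*
$$\sup_c\max_v d(c,v)\le\log_\phi N+C\sqrt{\ln N}.$$

For $k\ge3$, Theorem 2 covers every integer $U\ge2$. It cannot extend to $U<k/(k-1)$ in this model. Indeed, with probability bounded away from zero some non-entry peer has a loop, and round robin brings it at most $k-1$ chunks every $k$ slots.

## IV. Attaining the bound

A *route* from $(y,s)$ to $(x,t)$, where $s\le t$, is a possibly empty walk from $y$ to $x$ whose arcs are called in strictly increasing slots of $(s,t]$. For a peer or set of peers $X$, let $I(X,t,b)$ be the set of $y$ with a route from $(y,t-b)$ to $(x,t)$ for some $x\in X$. It increases with $b$ and depends on $t$ only modulo $k$. Put
$$V(x,t,a)=\sum_{b=0}^a|I(x,t,b)|.$$
Given the overlay and phases, $V(x,t,a)/N$ bounds the expected number of chunks of age at most $a$ at time $t$ that have a route to $(x,t)$.

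### A. Three deterministic properties

The rule has two immediate consequences. First, the spread of the chunks of index at least $c$ does not depend on older chunks. Second:

> **(∗)** If the call $y\to x$ in slot $t$ carries no chunk of index at least $c$, then at time $t$ peer $x$ holds every such chunk that $y$ held at time $t-1$.

**Lemma 1.** *If there is a route from $(o_c,g_c)$ to $(x,t)$, then for every $j\ge0$, at time $t+jk$ peer $x$ holds either $c$ or at least $j+1$ newer chunks.*

*Proof.* Let $H(x,t)$ be $\infty$ if $x$ holds $c$ at time $t$, and otherwise the number of newer chunks it holds. It is nondecreasing in $t$. By (∗), a call $y\to x$ in slot $t$ gives
$$H(x,t)\ge\min\{H(y,t-1),\,H(x,t-1)+1\}.$$
Let the route enter its $i$-th peer $x_i$ in slot $t_i$, with $(x_0,t_0)=(o_c,g_c)$. Its calls repeat every $k$ slots. Hence $H(x_i,t_i+jk)\ge j+1$ by induction on $i+j$, the cases $i=0$ and $j=-1$ being trivial. ∎

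Fix integers $n,\ell\ge1$. A *segment* for $v$ is a block $y_{j\ell},\dots,y_{(j+1)\ell-1}$, with $0\le j<n$, of a walk $y_{n\ell}\to\cdots\to y_0=v$. There are at most $nk^{n\ell}$ segments.

Fix also a time $s$ and an age $\tau\ge0$, and count only chunks released after $s$. Chunk $c$ falls *due* at time $g_c+\tau$. A segment *misses* $c$ if none of its peers holds $c$ at that time. Let $D(x,t)$ be the number of chunks due by time $t$, minus the number of chunks, due or not, that $x$ holds at time $t$.

**Lemma 2.** *Some segment for $v$ misses at least*
$$D(v,s+\tau+w)-k(n\ell+1)-w/n$$
*of the chunks released in $(s,s+w]$.*

*Proof.* Put $y_0=v$, $t_0=s+\tau+w$ and $D_0=D(v,t_0)$. We may assume $D_0\ge k(n\ell+1)$. A call is *idle* if it carries no counted chunk.

In $b$ consecutive slots a peer is called at least $b-k+1$ times, and at most $b$ chunks fall due. So if $x$ gets no idle call in $(u,t]$, then $D(x,t)\le D(x,u)+k-1$.

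Suppose $D(y_i,t_i)\ge k$. Since $D(y_i,s+\tau)\le0$, peer $y_i$ gets an idle call in $(s+\tau,t_i]$. Let $u$ be the last slot with such a call, let $y_{i+1}$ be the caller, and put $t_{i+1}=u-1$. By (∗), the counted chunks of $y_{i+1}$ at time $t_{i+1}$ are held by $y_i$ at time $u\le t_i$. Therefore
$$D(y_{i+1},t_{i+1})\ge D(y_i,u)-1\ge D(y_i,t_i)-k.$$
The construction thus continues up to $i=n\ell$.

For some $j<n$ we have $t_{j\ell}-t_{(j+1)\ell}\le w/n$. At time $t_{j\ell}$, peer $y_{j\ell}$ lacks at least $D_0-kn\ell$ due chunks. All but $w/n$ of them were already due at time $t_{(j+1)\ell}$. Since the buffers are nested, each $y_i$ in block $j$ lacks these chunks at time $t_i$, and so lacked them when they fell due. ∎

For the third property, fix a chunk $c$ and put $t_c=g_c+T$. Let $h(x,t)$ be the number of chunks newer than $c$ that $x$ holds at time $t$, and put
$$\Psi(x,t)=\tfrac{k-1}{k}(t-t_c)-h(x,t).$$

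**Lemma 3.** *If $\Psi(x,t)\ge k$, there are two different arcs $y_1\to x$, $y_2\to x$ and times $t_1,t_2<t$ such that, for $i=1,2$:*

1. *$\Psi(y_i,t_i)\ge\Psi(x,t)-k$;*
2. *if $y_i$ holds $c$ at time $t_i$, then $x$ holds $c$ at time $t$.*

*These arcs and times are determined by the calls and by the spread of the newer chunks up to time $t$.*

*Proof.* A call is *free* if it carries no chunk newer than $c$. If at most one in-arc of $x$ has a free call in $(u,t]$, then $x$ receives at least $(k-1)\lfloor(t-u)/k\rfloor$ newer chunks in that interval. Hence
$$\Psi(x,u)\ge\Psi(x,t)-(k-1)>0. \tag{2}$$
This is impossible for $u=t_c$, so at least two in-arcs have free calls in $(t_c,t]$. Take the two whose last free calls are latest, in slots $u_1$ and $u_2$, and put $t_i=u_i-1$.

Inequality (2) holds for both $u_i$, and (∗) gives $h(y_i,t_i)\le h(x,u_i)$. This proves the first claim. At a free call the caller has no useful chunk newer than $c$. So if it holds $c$ and $x$ still needs it, $x$ takes it. This proves the second claim. ∎

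### B. Counting routes

We compare routes with an *ideal process*. Its particles form an infinite $k$-ary tree. The root has *lag* $0$, and the lag of a child exceeds that of its parent by an independent uniform element of $\{1,\dots,k\}$. When the process is rooted at a peer $z$, we identify the particles with the walks ending at $z$. The *position* of a particle is the start of its walk.

Let $Z(b)$ be the number of particles of lag at most $b$, and let $W=\sup_{b\ge0}\phi^{-b}Z(b)$.

**Lemma 4.** *We have $\mathbb Ee^{\lambda W}<\infty$ for every $\lambda>0$, and $\inf_{b\ge0}\phi^{-b}Z(b)>0$ almost surely.*

*Proof.* There are $(k-1)Z(b)+1$ particles of lag greater than $b$ whose parent has lag at most $b$. Let $M_b$ be the sum of $\phi^{-\mathrm{lag}}$ over them, and put $M_{-1}=1$. Then
$$\phi^{-k}\phi^{-b}Z(b)\le M_b\le k\phi^{-b}Z(b).$$
To pass from $M_{b-1}$ to $M_b$, we replace each particle of lag $b$ by its children. There are at most $\phi^bM_{b-1}$ replacements. Each adds an independent centered term of absolute value at most $k\phi^{-b}$. So $M_b$ is a martingale, and Hoeffding's lemma gives
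$$\mathbb E[e^{\lambda M_b}\mid\text{past}]\le\exp\{\lambda(1+\lambda k^2\phi^{-b}/2)M_{b-1}\}.$$
Choose $b_0$ with $2\lambda k^2\sum_{b>b_0}\phi^{-b}\le1$. Iterating gives $\mathbb Ee^{\lambda M_b}\le\mathbb Ee^{2\lambda M_{b_0}}<\infty$ for all $b\ge b_0$. Doob's maximal inequality yields the first claim.

The limit $M_\infty$ has mean $1$. It vanishes exactly when the limits in all $k$ subtrees vanish, so $q=\Pr\{M_\infty=0\}$ satisfies $q=q^k$ and $q<1$. Thus $q=0$, which gives the second claim. ∎

**Lemma 5.** *For every $\lambda>0$ there is $C_\lambda$, depending only on $\lambda$ and $k$, such that on every overlay*
$$\Pr\{V(x,t,a)>z\phi^a\}\le C_\lambda e^{-\lambda z}\qquad(z\ge0).$$

*Proof.* Define the lag of a peer $y$ as the least $b$ with $y\in I(x,t,b)$. If $y$ has finite lag $b\ge1$, let its parent be the peer it calls in slot $t-b+1$. By minimality and periodicity, the lag of the parent lies between $b-k$ and $b-1$.

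Put $u(b)=\exp\{\lambda\phi^{-a}(a+1-b)^+\}-1\ge0$. Then
$$e^{\lambda\phi^{-a}V(x,t,a)}=\sum_X\prod_{y\in X}u(\mathrm{lag}\,y),$$
where $X$ ranges over sets of peers of finite lag.

Record the walks from $X$ to $x$ along parent arcs, together with the lag increments on them. If these walks contain $p$ peers other than $x$, the record fixes $p$ different phases. It therefore has probability at most $k^{-p}$. In the ideal process rooted at $x$, the same set of particles has the same increments with probability exactly $k^{-p}$. Summing over records gives
$$\mathbb Ee^{\lambda\phi^{-a}V(x,t,a)}\le\mathbb E\exp\Big\{\lambda\phi^{-a}\sum_{b=0}^aZ(b)\Big\}\le\mathbb Ee^{3\lambda W}.$$
Now apply Lemma 4 and Markov's inequality. ∎

### C. Case $U\ge1$: every admissible overlay

The next lemma finds an age at which a chunk has probably reached any given segment, but probably not any given peer of it.

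**Lemma 6.** *Consider an admissible family, and let $\delta>0$ and $n\ge1$. There is $\ell=\ell(\delta,n,k,A,\theta)$ and, for large $N$, an age $\tau=T-O(1)$ with $\tau\le T$, such that all but $o(N)$ peers $v$ have the following property. With probability at least $1-\delta$, for all $t$, all segments $Y$ for $v$ and all $y\in Y$,*
$$|I(Y,t,\tau)|\ge(1-\delta)N\qquad\text{and}\qquad V(y,t,\tau)\le\delta N. \tag{3}$$

*Proof.* In this proof $C$ denotes constants that depend only on $k,A,\theta$. Terms $o(1)$ refer to $N\to\infty$ with $\ell$ fixed.

Put $\beta=1/(2k^n)$ and choose $\eta>0$ with $2\eta^{1/4}\le\beta$. By Lemma 4, choose $c_0>0$ and $C_0\ge1$ with
$$\Pr\{\inf_b\phi^{-b}Z(b)<c_0\}\le\eta,\qquad e^{-C_0}\mathbb Ee^W\le\beta.$$
Let $a$ be the largest integer with $\ell\phi^a\le\gamma N$, where $\gamma\in(0,1)$ is chosen in Step 4. None of $\beta,\eta,c_0,C_0,\gamma$ depends on $\ell$.

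*Step 1: choice of $v$.* Let $(X_m)$ be the random walk that follows a uniform in-arc backward at each step. By (E), for any start and any set $F$,
$$\Pr\{X_m\in F\}\le|F|/N+A\theta^m\sqrt{|F|}. \tag{4}$$
Call a start *good* if $X_0,\dots,X_T$ are all tree-like with probability at least $1-(\ln N)^{-1/2}$. The uniform distribution is stationary, so (T) and Markov's inequality show that all but $o(N)$ starts are good. Degrees are bounded. Hence all but $o(N)$ peers $v$ are tree-like and have only good peers within $n\ell$ steps upstream. Fix such a $v$, a segment $Y$ and a time $t$.

*Step 2: coupling.* For each peer of $Y$ choose an in-neighbor outside $Y$. These peers $z_1,\dots,z_\ell$ are the roots of disjoint subtrees in the tree of walks ending at $v$. Run independent ideal processes from them, with variables $Z_i$ and $W_i$.

Process all particles of lag at most $a$ in order of lag, revealing the increments of their children one at a time. If the position of a child has no phase yet, give it the phase for which its arc to the parent is called in slot $t-\mathrm{lag}(\text{child})+1$. At the end, give independent uniform phases to the remaining peers. Each assigned phase is uniform given the past, so the phases have the correct joint law.

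For distinct non-root particles $p$ and $q$, say that $q$ *obstructs* $p$ if they have the same position and the parent of $q$ has lag at most that of the parent of $p$. In that case $q$ is not a descendant of $p$, and $\mathrm{lag}\,q\le\mathrm{lag}\,p+k$. A particle is *lost* if it or one of its ancestors is obstructed.

If a non-root particle of lag at most $a$ is not lost, then it and its ancestors set the phases along its walk. Its position therefore lies in $I(\{z_1,\dots,z_\ell\},t,a)$. Different such particles have different positions.

*Step 3: expected loss.* Fix $i$, and condition on a collection of the other processes whose values $W_j$ sum to at most $C_0\ell$. Consider the particles of process $i$, of lag at most $a$, that are lost through an obstruction from process $i$ or from this collection. We claim that their expected number is at most
$$(CC_0\gamma+o(1))\phi^a. \tag{5}$$

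Take an ideal process with one distinguished line of descent, the *spine*. Its positions follow $(X_m)$ from $z_i$. Its lags $S_m$ are independent of the positions and have independent increments, equal to $j$ with probability $\phi^{-j}$. All increments off the spine remain uniform.

A specified walk of length $m$ has specified increments of sum $b$ with probability $k^{-m}$ in the ideal process. The spine starts with this walk and these increments with probability $k^{-m}\phi^{-b}$. The spine takes each lag at most once. Summing over $b\le a$, the expectation in question is at most $3\phi^a$ times the probability that some spine particle with $S_m\le a$ is so obstructed.

Choose $\mu'>\mu$ with $\rho=\theta\phi^{\mu'/2}<1$, and put $r'=\lfloor r/(2k)\rfloor$. By goodness and Hoeffding's inequality, with probability $1-o(1)$ the peers $X_0,\dots,X_T$ are tree-like and
$$S_m-S_j\le\mu'(m-j)\quad\text{whenever }m\le T\text{ and }m-j\ge r'.$$
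Condition on a sequence $(S_m)$ with this property. Note that $S_m\le a$ implies $m\le T$.

Suppose first that spine particle $m$ is obstructed by a particle of its own process, and let spine particle $j<m$ be their last common ancestor. If $m-j<r'$, both are within $kr'\le r$ generations of that ancestor. This is impossible when $X_j$ is tree-like.

If $m-j\ge r'$, let $F$ consist of $X_j$ and the positions of the particles of lag at most $S_m+k$ that leave the spine at $j$. Then $\mathbb E|F|\le C\phi^{S_m-S_j}$. Given $X_{j+1}$, the rest of the walk is independent of $F$. By (4) and Jensen's inequality,
$$\Pr\{X_m\in F\}\le C\phi^{S_m-S_j}/N+C\rho^{m-j}.$$
The lags are distinct integers in $[0,a]$. The sum over $j$ and $m$ is therefore at most $C\phi^a/N+CT^2\rho^{r'}\le C\gamma+o(1)$.

Suppose next that the obstruction comes from the given collection. If $m<r'$, the two particles give different walks to $v$ of length at most $kr'+n\ell\le r$ with the same start. This is impossible because $v$ is tree-like. If $m\ge r'$, then $X_m$ must lie in a fixed set of at most $C_0\ell\phi^{S_m+k}$ peers. By (4), the sum of these probabilities is at most
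$$CC_0\ell\phi^a/N+C\sqrt{C_0\ell}\,\rho^{r'}\le CC_0\gamma+o(1).$$
This proves (5).

*Step 4: many particles survive.* Choose $\gamma$ so small that, by (5) and Markov's inequality, the loss in Step 3 exceeds $c_0\phi^a/3$ with conditional probability at most $\eta$, for large $N$.

Reveal the processes in the order $1,\dots,\ell$. Say that $i$ *fails* if $\sum_{j<i}W_j\le C_0\ell$ and process $i$ loses more than $c_0\phi^a/3$ particles of lag at most $a$ through processes $1,\dots,i$. Each failure has conditional probability at most $\eta$. So the probability of at least $\ell/4$ failures is at most $2^\ell\eta^{\ell/4}\le\beta^\ell$.

The same bound holds for the reverse order, and for the event that $Z_i(a)<c_0\phi^a$ for at least $\ell/4$ indices. Also $\Pr\{\sum_iW_i>C_0\ell\}\le\beta^\ell$. Outside these four events, at least $\ell/4$ processes each keep $c_0\phi^a/3$ particles. Hence, with probability at least $1-4\beta^\ell$, the set $X=I(\{z_1,\dots,z_\ell\},t,a)$ satisfies
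$$|X|\ge c_1N,\qquad c_1=c_0\gamma/25.$$

*Step 5: conclusion.* Choose $m$ with $A^2\theta^{2m}\le c_1\delta$. Let $X'$ be the set of peers with no walk of length $m$ into $X$. By (E), $|X||X'|/N\le A\theta^m\sqrt{|X||X'|}$, so $|X'|\le\delta N$. Any arc can be crossed within $k$ slots. Thus $|I(Y,t+k,\tau)|\ge(1-\delta)N$ for $\tau=a+k(m+1)$.

We have $\phi^\tau\le C_1N/\ell$, where $C_1=\phi^{k(m+1)}$ does not depend on $\ell$. In particular $\tau\le T$ once $\ell\ge C_1$. Choose $\lambda$ with $e^{-\lambda\delta/C_1}\le\beta$. Lemma 5 gives $\Pr\{V(y,t,\tau)>\delta N\}\le C_\lambda\beta^\ell$.

A union bound over $t\bmod k$, the segments and their peers bounds the probability that (3) fails by
$$k\cdot nk^{n\ell}(4+\ell C_\lambda)\beta^\ell=kn(4+\ell C_\lambda)2^{-\ell}.$$
This is at most $\delta$ for large $\ell$. ∎

*Proof of Theorem 1.* Apply Lemma 6 with $\delta=\varepsilon/6$ and $n=\lceil1/\delta\rceil$. Fix a peer $v$ that it covers and a window $(s,s+w]$. We choose a constant $L$ below and then take $w\ge L$.

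Let $Y$ be a segment, let $c$ be released in the window, and put $t=g_c+\tau$. If $o_c\in I(Y,t,\tau)$, let $y_c$ be the first peer of $Y$ with $o_c\in I(y_c,t,\tau)$. By Lemma 1 with $j=0$, this peer holds $c$ or a newer chunk at time $t$. So $Y$ can miss $c$ only if one of the following occurs:

- **(a)** $o_c\notin I(Y,t,\tau)$;
- **(b)** one of the chunks $c+1,\dots,c+L$ has a route to $(y_c,t)$;
- **(c)** a chunk newer than $c+L$ has a route, by time $t$, to a peer within $n\ell$ steps upstream of $v$.

Event (c) does not depend on $Y$. Lemma 5 gives $\mathbb EV(y,t,\tau-L)=O(\phi^{-L}N)$, so (c) has unconditional probability $O(k^{n\ell}\phi^{-L})$. Choose $L$ to make this at most $\delta$.

Now condition on phases that satisfy (3). Since $K\ge w+L$, the entry peers involved in (a) and (b) over the whole window are independent. The peer $y_c$ depends only on $o_c$. So the event "(a) or (b)" has probability at most $2\delta$, and it depends only on $o_c,\dots,o_{c+L}$.

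For fixed $Y$, the number of chunks with this event therefore has mean at most $2\delta w$ and variance at most $(2L+1)w$. Its maximum over all segments has mean at most
$$2\delta w+nk^{n\ell}\sqrt{(2L+1)w}.$$

At time $s+\tau+w$, the number of chunks of the window that $v$ lacks equals $D(v,s+\tau+w)$ plus the number of later chunks that $v$ holds. The second term has conditional mean at most $\delta$, by (3) with $y=v$. Lemma 2 bounds the first. Phases that violate (3) contribute at most $\delta w$ to the mean. The expected number of chunks lacking is thus at most
$$5\delta w+\delta+k(n\ell+1)+nk^{n\ell}\sqrt{(2L+1)w},$$
which is at most $\varepsilon w$ for large $w$. Every other chunk of the window has delay at most $\tau+w\le T+w$.

When $U=1$, the law of $d(c,v)$ does not depend on $c$, because older chunks are irrelevant and the laws of the phases and entry peers are shift invariant. This gives the last assertion. ∎

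### D. Case $U>k/(k-1)$: every chunk to every peer

We turn to the random overlay. Put $R=\sqrt{\ln N}$ and $\zeta=6(k+1)/R$. Call a set *small* if it has at most $Ne^{-R/3}$ peers.

**Lemma 7.** *With probability $1-o(1)$, every small set $X$ spans at most $(1+\zeta)|X|$ arcs.*

*Proof.* For a small size $s$, put $x=\lfloor\zeta s\rfloor+1$. Then $x\ln(N/s)\ge2(k+1)s$. The probability that some set of size $s$ spans at least $s+x$ arcs is at most
$$\binom Ns2^{ks}(s/N)^{s+x}\le e^{(k+1)s}(s/N)^x\le(s/N)^{x/2}\le\min\{\sqrt{s/N},\,e^{-(k+1)s}\}.$$
The sum over $s\ge1$ is $o(1)$. ∎

**Lemma 8.** *There is $C_2=C_2(k)$ with the following property. Fix $\alpha>0$ and put $\sigma=\lceil\phi^{\alpha R}\rceil$. With probability $1-o(1)$, for every $t$, every set $X$ of at least $\sigma$ peers and every integer $b\ge T-(\alpha-C_2)R$, fewer than $\sigma$ peers lie outside $I(X,t,b)$.*

*Proof.* It suffices to join any set $O$ of size $\sigma$ to any set $X$ of size $\sigma$ by a route of the stated duration, from any starting time. We first derive two bounds on the event of Lemma 7.

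Let $a_i$ be the number of peers reached from $O$ within $i$ slots, with $a_i=0$ for $i<0$. Put $i^*=\lfloor T-(\alpha+1)R\rfloor$. For $i\le i^*$ the reached set is small, because $a_i\le3\sigma\phi^i\le6N\phi^{-R}$.

A peer reached within $i-j$ slots has made its next $j$ calls within $i$ slots. The reached set therefore spans at least $\sum_{j=1}^ka_{i-j}$ arcs. By Lemma 7 and induction, $a_i\ge\sigma(1+\zeta)^{-i}f(i)$. Since $\zeta T=O(R)$, we get $a_{i^*}\ge\sigma+Q$, where $Q=\lceil Ne^{-C'R}\rceil$ and $C'$ depends only on $k$.

Next let $X_j$ be the set of peers within $j$ steps upstream of $X$. The set $X_{j+1}$ spans at least $k|X_j|$ arcs. So $|X_{j+1}|\ge\frac32|X_j|$ as long as these sets are small, which they are for $j=O(R)$. We can thus fix $j=O(R)$, with a constant depending only on $k$, such that
$$|X_j\setminus X_{j-1}|\ge3\sigma(N/Q)\ln N. \tag{6}$$

Now fix $O$, $X$ and the starting time, without conditioning on Lemma 7. Reveal the phases and the arcs entering $X_{j-1}$. Then follow the routes from $O$ in time order, revealing each arc when it is first used, and stop on reaching $X_j$.

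Each arc revealed in this search has its tail outside $X_j$, so it is new. Its head is uniform among the unused values of its permutation, and these include all of $X_j\setminus X_{j-1}$. The probability that (6) holds and $Q$ arcs are revealed without stopping is therefore at most $N^{-3\sigma}$.

There are at most $kN^{2\sigma}$ choices of $O$, $X$ and the starting time modulo $k$. So with probability $1-o(1)$, every search reaches $X_j$ within $i^*$ slots. It then reaches $X$ within $kj$ further slots. ∎

*Proof of Theorem 2.* Put $J=\lceil8R\rceil$, $\alpha=C_2+9k$ and $a=\lfloor T-R\rfloor$. Condition on an overlay and phases that satisfy Lemmas 7 and 8, and such that $V(x,t,a)\le\phi^a\ln N$ for all $x$ and $t$. By Lemma 5 with $\lambda=2$, these conditions hold with probability $1-o(1)$.

Choose $j=O(R)$ with $(3/2)^j\ge\sigma^2$, and put
$$\kappa=\frac{k-1}k-\frac1U>0,\qquad w_1=\Big\lceil\frac{J+kj}\kappa\Big\rceil,\qquad w=\Big\lceil\frac{J+kj+w_1}\kappa\Big\rceil=O(R).$$
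Fix $c$, and use the notation of Lemma 3. At most $T+w+1\le K$ chunks are released in $[g_c,t_c+w]$, so their entry peers are independent.

*Step 1: few newer chunks arrive early.* We claim that, with probability at least $1-1/N$,
$$h(x,t_c+u)\le u/U+J\qquad\text{for all }x\text{ and }0\le u\le w. \tag{7}$$
At time $t_c+u$, at most $u/U+R+2$ newer chunks have age greater than $a$. The other newer chunks have routes to $x$ independently, with probabilities summing to at most $\phi^{-R}\ln N$. The probability that at least $6R$ of them do is at most $(\phi^{-R}\ln N)^{6R}\le N^{-5/2}$. A union bound proves the claim.

Condition on entry peers of these newer chunks for which (7) holds. Then $o_c$ is still uniform, and $\Psi(v,t_c+u)\ge\kappa u-J$ for all $v$ and $0\le u\le w$.

*Step 2: each peer has many suppliers.* Suppose $\Psi(v,t)\ge\psi+kj$, where $\psi\ge0$ and $t\le t_c+w$. Apply Lemma 3 recursively for $j$ generations. Every pair produced has $\Psi\ge\psi$, so its time is at least $t_c+\psi$.

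Let $\Gamma_i$ be the set of peers that occur in generations $0,\dots,i$. These sets are small, and $\Gamma_{i+1}$ spans at least $2|\Gamma_i|$ arcs. Lemma 7 gives $|\Gamma_j|\ge(3/2)^j\ge\sigma^2$. The set $\Gamma_j$ does not depend on $o_c$. If any of its peers holds $c$ at time $t_c+\psi$, then $v$ holds $c$ at time $t$.

*Step 3: almost all peers get $c$.* Apply Step 2 with $t=t_c+w_1$ and $\psi=0$. By Lemma 8,
$$\Pr\{o_c\notin I(\Gamma_j,\,t_c-kJ,\,T-kJ)\}\le\sigma/N.$$
Outside this event, Lemma 1 shows that some peer of $\Gamma_j$ holds $c$ or $J+1$ newer chunks at time $t_c$. The second case is excluded by (7).

So the expected number of peers lacking $c$ at time $t_c+w_1$ is at most $\sigma$. With probability at least $1-1/\sigma$, this number is less than $\sigma^2$.

*Step 4: all peers get $c$.* Apply Step 2 with $t=t_c+w$ and $\psi=w_1$. If some $v$ lacked $c$ at time $t_c+w$, at least $\sigma^2$ peers would lack it at time $t_c+w_1$. Hence
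$$\Pr\{\max_vd(c,v)>T+w\}\le1/\sigma+1/N.$$

*Step 5: all chunks.* This event depends on $c$ only through $c\bmod K$, $g_c\bmod k$ and the differences $g_{c+i}-g_c$ for $0<i<K$. With $y=\lceil cU\rceil-cU\in[0,1)$, the $i$-th difference is $\lceil iU-y\rceil$, which changes at most once as $y$ varies. There are thus at most $kK^2$ different events. Their total probability is at most $kK^2(1/\sigma+1/N)=o(1)$. ∎

## V. Performance on concrete overlays

The distribution $(\phi^{-j})_{1\le j\le k}$ has entropy $\mu\ln\phi$. It is not uniform, so $\theta_k>k^{-1/2}$. It is stochastically smaller than the geometric distribution of mean $2$, so $\mu<2$ and $\theta_k>1/2$.

The table gives the first values. Its last two columns show the coefficient of $\log_2N$ in the typical delay, for round robin and for the random selection of Section II-A.

| $k$ | $k^{-1/2}$ | $\theta_k$ | round robin | random selection (lower bound) |
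|---|---|---|---|---|
| 2 | 0.707 | 0.717 | 1.440 | 1.709 |
| 3 | 0.577 | 0.611 | 1.137 | 1.356 |
| 4 | 0.500 | 0.560 | 1.056 | 1.238 |

**Random overlays are admissible with probability $1-o(1)$, for every $k\ge2$.** Bordenave and Collins [16] prove that the norm of any fixed polynomial in independent uniform permutation matrices, restricted to vectors of sum zero, converges in probability to the norm of that polynomial in the regular representation of the free group. Haagerup's inequality [17] bounds the latter norm, for a polynomial supported on words of length $m$, by $m+1$ times the $\ell^2$ norm of its coefficients. For $P^m$ this bound is $(m+1)k^{-m/2}$.

Choose $\theta\in(k^{-1/2},\theta_k)$ and $m_0$ with $(m_0+1)k^{-m_0/2}<\theta^{m_0}$. Submultiplicativity gives (E) with $A=\theta^{-m_0}$. Exploring the walks into a given peer shows that it fails to be tree-like with probability $O(k^{2r+2}/N)$. Markov's inequality then gives (T).

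**Explicit admissible overlays exist for every prime power $k$.** Morgenstern [18] constructs non-bipartite $(k+1)$-regular Ramanujan graphs of logarithmic girth. Take their oriented edges as peers, with an arc from $(x,y)$ to $(y,z)$ whenever $z\ne x$. The girth gives (T).

By Lubetzky and Peres [19], the adjacency matrix of this digraph is unitarily block diagonal with blocks of size at most two, and its nontrivial eigenvalues have modulus at most $\sqrt k$. Hence $\|P^m-\Pi\|=O((m+1)k^{-m/2})$, which gives (E).

## VI. Related work

The Fibonacci bound for streams, and its attainment by intertwined trees, are due to Bianchi et al. [1]. Liu [5] treats unbounded degree. For a single message, the bound appears in the theory of bounded-degree broadcasting [9], and Flammini and Pérennes [10] prove it asymptotically tight by a random construction. All of these works design the transmission schedule.

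The closest result to Theorem 1 is that of Bonald et al. [2] for the complete graph. Sanghavi, Hajek and Massoulié [6] analyze related priority rules, also on the complete graph. Massoulié et al. [7] prove that a data-driven rule achieves the optimal rate on general edge-capacitated networks, without an optimal delay bound.

For bounded degree, Kim and Srikant obtain delay $O(\log N)$ on random overlays, for all peers below capacity [3] and for almost all peers at capacity [4]. They assign substreams to arcs in advance and do not obtain the optimal leading constant. They also note that the latest useful rule had been evaluated on bounded-degree graphs only by simulation. Bojja Venkatakrishnan and Viswanath [8] maintain a structured overlay with near-optimal delay.

Round robin from a random starting point is the quasirandom protocol of Doerr, Friedrich and Sauerwald [11], who prove $O(\log N)$ bounds for one message on expanders. Fountoulakis and Panagiotou [12] find the exact constant for one message under random selection on random regular graphs.

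Lemma 1 is a form of a standard pipelining argument; see Lenzen and Peleg [13]. The martingale of Lemma 4 and the spine of Lemma 6 are classical tools for branching random walks [14], [15]. Lemma 7 is a standard sparsity estimate.

## VII. Conclusions

A rule that only compares the buffers of neighbors has typical delay within an additive constant of the Fibonacci bound, at full rate, on every admissible overlay. On random overlays at load below $1-1/k$, with logarithmically many entry peers, its absolute delay is asymptotically optimal as well. In these settings, the optimal leading term of the delay does not require solving the tree intertwining problem of [1].

The constants in the proofs are large, and we have not tried to reduce them. The results do not cover symmetric neighbor relations, unequal capacities, losses or continuing churn.

## References

[1] G. Bianchi, N. Blefari Melazzi, L. Bracciale, F. Lo Piccolo, S. Salsano, "Fundamental delay bounds in peer-to-peer chunk-based real-time streaming systems," arXiv:0902.1394, 2009.

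[2] T. Bonald, L. Massoulié, F. Mathieu, D. Perino, A. Twigg, "Epidemic live streaming: optimal performance trade-offs," ACM SIGMETRICS, 2008.

[3] J. Kim, R. Srikant, "Real-time peer-to-peer streaming over multiple random Hamiltonian cycles," arXiv:1207.3110.

[4] J. Kim, R. Srikant, "Achieving the optimal streaming capacity and delay using random regular digraphs in P2P networks," arXiv:1308.6807.

[5] Y. Liu, "On the minimum delay peer-to-peer video streaming: how realtime can it be?" ACM Multimedia, 2007.

[6] S. Sanghavi, B. Hajek, L. Massoulié, "Gossiping with multiple messages," arXiv:cs/0612118.

[7] L. Massoulié, A. Twigg, C. Gkantsidis, P. Rodriguez, "Randomized decentralized broadcasting algorithms," IEEE INFOCOM, 2007.

[8] S. Bojja Venkatakrishnan, P. Viswanath, "Deterministic near-optimal P2P streaming," arXiv:1407.1931.

[9] J.-C. Bermond, P. Hell, A. Liestman, J. Peters, "Broadcasting in bounded degree graphs," SIAM J. Discrete Math. 5, 1992.

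[10] M. Flammini, S. Pérennes, "On the optimality of general lower bounds for broadcasting and gossiping," SIAM J. Discrete Math. 14, 2001.

[11] B. Doerr, T. Friedrich, T. Sauerwald, "Quasirandom rumor spreading," arXiv:1012.5351.

[12] N. Fountoulakis, K. Panagiotou, "Rumor spreading on random regular graphs and expanders," arXiv:1002.3518.

[13] C. Lenzen, D. Peleg, "Efficient distributed source detection with limited bandwidth," ACM PODC, 2013.

[14] J. D. Biggins, "Martingale convergence in the branching random walk," J. Appl. Probab. 14, 1977.

[15] R. Lyons, "A simple path to Biggins' martingale convergence for branching random walk," in *Classical and Modern Branching Processes*, Springer, 1997.

[16] C. Bordenave, B. Collins, "Eigenvalues of random lifts and polynomials of random permutation matrices," Ann. of Math. 190, 2019.

[17] U. Haagerup, "An example of a non nuclear C\*-algebra, which has the metric approximation property," Invent. Math. 50, 1979.

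[18] M. Morgenstern, "Existence and explicit constructions of $q+1$ regular Ramanujan graphs for every prime power $q$," J. Combin. Theory Ser. B 62, 1994.

[19] E. Lubetzky, Y. Peres, "Cutoff on all Ramanujan graphs," Geom. Funct. Anal. 26, 2016.
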